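# Multiplicative Weights in poly(log log N) MapReduce Phases for Sparse Packing–Covering Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual algorithms for MapReduce spend a phase on each multiplicative weight update, and so take at least logarithmically many phases. We show that exponentially fewer phases suffice for a broad class of linear programs. Consider a mixed packing–covering program with $N$ nonzero coefficients of arbitrary magnitude, in which each variable occurs in at most $h$ rows. Suppose that either all covering rows or all packing rows have at most $k$ entries; rows of the other kind may be dense. We give a randomized algorithm that satisfies every row to within a factor $1-\epsilon$, or returns a proof of infeasibility, in $\mathrm{poly}(k,1/\epsilon,\log h,\log\log N)$ phases. For any fixed $\delta>0$ it uses key complexity $N^{\delta}$ and shuffle size $N^{1+\delta}$, provided $h$, $k$ and $1/\epsilon$ are $N^{o(1)}$.

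For fixed $\epsilon$, we obtain a $(1+\epsilon)$ approximation to the directed densest subgraph in $O((\log\log n)^5)$ phases. The previous bounds with sublinear memory were $O(\log n)$ phases for this factor and $\tilde O(\sqrt{\log n})$ phases for factor $2+\epsilon$. We also obtain $\mathrm{poly}(\log\log N)$-phase approximation schemes for weighted densest subhypergraphs of bounded rank, and for fractional load balancing, routing and max-min allocation with boundedly many choices.

## 1 Introduction

Bahmani, Goel and Munagala [3] showed how to solve several graph linear programs in MapReduce by the multiplicative weight method [1,20]. For a program of width $\rho$, the method takes $O(\rho\epsilon^{-2}\log n)$ iterations. Their technique of *width modulation* makes $\rho$ small by adding redundant caps on the variables. The factor $\log n$ remains.

Later work went below $\log n$ phases for individual problems, using algorithms designed for each one. In this paper we remove the factor from the method itself, for all positive linear programs with sparse columns and small width. We still perform logarithmically many updates. We arrange them so that the pattern of who reads whom is sparse and known in advance, which lets one phase carry out a long run of them.

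### 1.1 Problem Formulations and Results

Let $P$ and $C$ be nonnegative matrices with at most $N$ nonzero entries in total. The *mixed packing–covering program* asks for
$$x\ge 0,\qquad Px\le \mathbf 1,\qquad Cx\ge \mathbf 1 .$$
We index packing rows by $i$, covering rows by $r$ and variables by $j$. We write $|v|$ for the sum of the entries of a nonnegative vector $v$.

An *$\epsilon$-solution* is a vector $x\ge0$ with $Px\le\mathbf 1$ and $Cx\ge(1-\epsilon)\mathbf 1$. A *certificate* is a pair $y,z\ge 0$ with
$$P^{\top}y\ge C^{\top}z,\qquad |y|<|z| .$$
It proves infeasibility, since a feasible $x$ would give $|z|\le z^\top Cx\le y^\top Px\le|y|$. To *solve the program to accuracy $\epsilon$* is to output an $\epsilon$-solution or a certificate.

Let $h$ be the largest number of rows in which one variable occurs. The packing rows confine $x_j$ to $[0,1/\max_i P_{ij}]$. We measure the *width* over this box:
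$$\rho=\max\Big\{1,\ \max_r\sum_j \frac{C_{rj}}{\max_i P_{ij}}\Big\}.$$
This is the quantity that the caps of [3] control. It does not restrict the length or the sum of a packing row.

**Our Results.** We use the complexity measures of [3], recalled in Appendix A. Throughout, $\delta\in(0,1)$ is fixed, hidden constants depend on $\delta$, and $h,k,\rho,1/\epsilon$ are $N^{o(1)}$. All algorithms are randomized and succeed with high probability. Unless stated otherwise, they have key complexity $O(N^\delta)$ and sequential complexity $O(N^{1+\delta})$ per phase.

- **Programs of small width.** A program of width $\rho$ can be solved to accuracy $\epsilon$ in $\mathrm{poly}(\rho,1/\epsilon,\log h,\log\log N)$ phases (Theorem 1).

- **Programs with one sparse side.** If all covering rows, or all packing rows, have at most $k$ entries, then $\mathrm{poly}(k,1/\epsilon,\log h,\log\log N)$ phases suffice. No assumption on the coefficients or the width is needed (Theorem 2).

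- **Densest subgraphs.** For fixed $\epsilon$ and bounded rank, we find a $(1+\epsilon)$-approximate densest subhypergraph in $O((\log\log N)^5)$ phases, with arbitrary positive edge weights and vertex costs (Theorem 3). The same bound holds for the directed densest subgraph of an unweighted graph with $n$ vertices and $m$ edges. There the key complexity is $O(n^\delta)$ and the sequential complexity is $\tilde O(m)+O(n^{1+\delta})$ (Theorem 4).

- **Resource allocation.** The bound of Theorem 2 applies to fractional makespan minimization on unrelated machines, to minimum congestion routing on given paths, and to max-min allocation. In each case there are at most $k$ choices per job, commodity or item (Theorem 5).

These results have two limits. They allow more resources per phase than [3], which uses key complexity $O(d_{\max})$ and sequential complexity $\tilde O(m)$. They also do not speed up approximate matching in general graphs, a well-known open problem [2]. The matching program has dense rows on both sides, and its dual has $h\ge d_{\max}$.

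### 1.2 Technique: Width Modulation in Passes

Suppose a computation proceeds in layers, and in layer $m$ each cell reads $f_m$ cells chosen in advance. By collecting dependency trees, MapReduce can evaluate it in about $\sum_m\log f_m/\log N$ phases. Thus $\log N$ iterations are cheap if the average logarithm of the fan-in is small.

A row whose coefficients sum to $W$ can be read through a sample of size $\mathrm{poly}(W\log N)$. The obstacle is a packing row with a huge sum, such as a vertex of very high degree. Few of its variables matter at any time, but which ones is revealed only as the weights evolve. We deal with this in three steps.

1. We place the variables in $O(\log\log N)$ classes. Class $\ell$ has total coefficient at most $W_\ell$ in every packing row, where $W_{\ell+1}=W_\ell^2$. Only class 0 is used to build the solution. A row examines class $\ell\ge1$ to select its most valuable variables, up to a generous quota. The others are worth so little that they can be ignored for a number of iterations proportional to $\log W_\ell$. Large fan-ins therefore occur rarely enough to be paid for.

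2. Bringing a selected variable into the computation would change the reading pattern. Instead, we credit it to its covering rows *free of charge* for the rest of the run. When the run ends, the variable moves down one class.

3. The output of one run, which we call a *pass*, is infeasible because of this credit. But a variable is free in only $O(\log\log N)$ passes. We therefore perform $O(\rho\epsilon^{-1}\log\log N)$ passes and average them. The credit received by *each* covering row then averages to at most $\epsilon$.

If a pass fails, its weights and selection thresholds form a certificate. The dense subgraphs are extracted from this certificate.

### 1.3 Related Work

Parallel algorithms for positive linear programs go back to Luby and Nisan [14]. For mixed programs, Young [21] and Mahoney et al. [15] use $\mathrm{poly}(\log N,1/\epsilon)$ iterations. Pure packing or covering programs with sparse rows and columns have fast local algorithms [12], but their objective is a sum, whereas a mixed program requires accuracy in every row on both sides. Bernstein, Gupta and Wang [4] balance load on unrelated machines in polylogarithmically many distributed rounds.

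With sublinear memory, Ghaffari, Lattanzi and Mitrović [7] find a $(1+\epsilon)$-approximate undirected densest subgraph in $\tilde O(\sqrt{\log n})$ rounds. Mitrović, Pan and Sheu [18] lower the exponent of $\log n$ at the price of larger approximation factors. Ghaffari and Grunau [6] orient a graph in $\mathrm{poly}(\log\log n)$ rounds with out-degree within a factor $O(\log\log n)$ of optimal. For directed densest subgraph, Mitrović et al. [17] obtain factor $2+\epsilon$ in $\tilde O(\sqrt{\log n})$ rounds. Mitrović and Pan [16] obtain $1+\epsilon$ in $O(1)$ rounds with *near-linear* memory, by a sparsification that we also use.

Several of our tools are known. Collecting dependency trees is graph exponentiation [13], which Ghaffari and Uitto [8] and Onak [19] combined with sparsification. Degree classes that shrink by square roots also appear in [8]. Sampled weight updates are used by Koufogiannakis and Young [11]. Our oracle is a price-raising procedure of the kind found in [12,14]. What is new, to our knowledge, is the combination of infrequent selection, free credit and averaging over passes.

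**Roadmap.** Section 2 treats programs of small width. Appendix A describes the model and the evaluation of layered computations. Appendix B treats programs with one sparse side. Appendices C and D contain the applications.

## 2 Programs of Small Width

### 2.1 Linear Program and Parameters

Empty packing rows can be deleted, and an empty covering row gives a trivial certificate. So we assume there are at most $N$ rows. Since the width is finite, we may scale the variables so that $\max_iP_{ij}=1$ for every $j$. Fix a row $i(j)$ attaining this maximum. Every covering row now sums to at most $\rho$.

The algorithm keeps weights $y$ on the packing rows and $z$ on the covering rows. The *gain* and the *profit* of the variables are
$$g=C^\top z,\qquad \pi=g-P^\top y .$$
Note that $|g|\le\rho|z|$.

Assume that $\epsilon\le1/10$ and $N$ is large. With logarithms in base 2, set
$$b=\lceil c_0\log(h\rho\epsilon^{-1}\log N)\rceil,\qquad B=2^b,\qquad J=\lceil\log\log N\rceil,$$
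$$\eta=\frac{\epsilon}{20b+3\rho},\qquad T=\Big\lceil\frac{\ln N}{\eta\epsilon}\Big\rceil,\qquad R=\Big\lceil\frac{\rho J}{\epsilon}\Big\rceil .$$
There will be $R$ passes of $T$ steps each. For a large enough constant $c_0$ we have $b\ge10$ and
$$2TR\le B^{1/2},\qquad 8h\rho\le\epsilon B^{1/4},\qquad \epsilon^2B\ge\log^2N. \tag{1}$$

### 2.2 Width Classes and Sampling

Each variable has a *class* $\ell\in\{0,\dots,J\}$, which does not change during a pass. Let $W_\ell=B^{2^\ell}$. The *mass* of a set of variables in packing row $i$ is the sum of their coefficients $P_{ij}$. We maintain the following invariant.

> **(I)** Class $\ell$ has mass at most $W_\ell$ in every packing row.

Initially every variable is in class $J$. Then (I) holds because $W_J\ge N$.

**Estimates.** Let $a\ge0$ be a vector with $|a|\le W$, where $W\ge B$. To *estimate* $a\cdot v$, draw $W^3$ independent indices from the distribution $a/|a|$, and return $|a|$ times the mean of the sampled entries of $v$. If $a=0$ or $W^3>N^{\delta/4}$, return the exact value instead.

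We apply this to a packing row restricted to class $\ell$, with $W=W_\ell$, and to a covering row, with $W=B$. Every read of a row uses a fresh sample.

For $v$ with entries in $[0,1]$ that is independent of the sample, Hoeffding's inequality and (1) bound the probability of an error above $\epsilon/3$ by
$$2\exp(-2\epsilon^2W/9)\le 2\exp(-\tfrac29\log^2N).$$
The algorithm needs $\mathrm{poly}(N)$ estimates to be accurate. As Lemma 3 shows, (I) holds as long as all earlier estimates were accurate. Hence, with high probability, all estimates have error at most $\epsilon/3$, or at most $\epsilon$ when $v$ has entries in $[0,3]$. We assume this from now on.

**Thresholds.** Fix a packing row $i$, a class, values $v_j\ge0$ and a quota $Q\ge1$. Consider only the variables of that class with $P_{ij}>0$. The *threshold* $\theta_i$ is the least $\theta\ge0$ for which the estimated mass of $\{j:v_j>\theta P_{ij}\}$ is at most $Q$. One sample serves for all $\theta$. Only $N+1$ sets can arise, so the union bound above covers them.

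**Lemma 1.** *The variables with $v_j>\theta_iP_{ij}$ have mass at most $2Q$ in row $i$. Moreover, $\sum_i\theta_i\le 2h|v|/Q$.*

*Proof.* The first claim follows from the accuracy of the estimate. If $\theta_i>0$, minimality implies that $\{j: v_j\ge\theta_iP_{ij}\}$ has estimated mass above $Q$, and hence true mass at least $Q/2$. Thus $\theta_iQ/2\le\sum_{j:P_{ij}>0}v_j$. Now sum over $i$, using that each variable occurs in at most $h$ rows. ∎

### 2.3 The Oracle for Class 0

Taking every profitable variable of class 0 could put load $B$ on a row. The following procedure reduces the load to $O(b)$. All variables in this subsection belong to class 0.

**Oracle$(y,z)$.** Compute the thresholds $\theta_i$ for the values $\max(\pi_j,0)$ and quota 1. Start with *prices* $p_i=\theta_i/B$ and with $x=0$. Call $j$ *active* while $\pi_j>(P^\top p)_j$. For each level $\xi=1/B,2/B,4/B,\dots,1$ do the following.

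1. Set $x_j=\xi$ for every active $j$.
2. Repeat $b$ times, for all rows simultaneously: row $i$ estimates the mass of its active variables, and doubles $p_i$ if $\xi$ times this estimate exceeds 2.

At the end, set $u_j=\pi_j$ if $j$ is still active, and $u_j=0$ otherwise.

**Lemma 2.** *The output satisfies $0\le x_j\le1$ and $(Px)_i\le6(b+1)$. On class 0 we have $\pi\le P^\top p+u$. Furthermore,*
$$|p|+|u|\le3\,\pi\cdot x+\tfrac{\epsilon}{2}|z| .$$

*Proof.* Prices only rise, so the active set only shrinks. Let $a_i$ be its current mass in row $i$. We claim that $\xi a_i\le3$ at the end of level $\xi$. If the row declines to double in some repetition, this already holds at that moment. Otherwise it doubles $b$ times, so $p_i\ge\theta_i$. Every active $j$ then has $\pi_j>\theta_iP_{ij}$, and Lemma 1 gives $a_i\le2$.

Consequently $\xi a_i\le6$ at the start of every later level. At the start of the first level, $\xi a_i\le1$ by (I). Each nonzero $x_j$ equals the last level at whose start $j$ was active. Summing over the $b+1$ levels bounds the load.

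The inequality $\pi\le P^\top p+u$ follows from the definition of activity. All variables with $x_j>0$ have positive profit, and those active at the end have $x_j=1$. Hence $|u|\le\pi\cdot x$.

It remains to bound $|p|$. By Lemma 1 and (1), the rows that never double contribute at most $2h\rho|z|/B\le\epsilon|z|/2$. For any other row $i$, consider the moment just before its last doubling. Let $A_i$ be the active set and $\xi$ the level at that moment. Then $\xi a_i\ge1$, and $x_j\ge\xi$ for all $j\in A_i$. Therefore the final price satisfies
$$p_i\le2\sum_{j\in A_i}x_jP_{ij}\cdot\frac{p_i}{2}.$$
Fix $j$. Every row $i$ with $j\in A_i$ had reached price $p_i/2$ by the last moment at which $j$ was active. So if there are such rows, $\sum_{i:\,j\in A_i}P_{ij}\,p_i/2<\pi_j$. Summing over $i$, the rows that double contribute at most $2\,\pi\cdot x$. ∎

### 2.4 Reviewing the Higher Classes

For $\ell\ge1$, define a quota and a period
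$$Q_\ell=W_\ell^{1/4},\qquad \tau_\ell=\Big\lceil\frac{\ln Q_\ell}{2\eta}\Big\rceil .$$
Note that $Q_1=B^{1/2}$ and $Q_\ell^2=W_{\ell-1}$.

Class $\ell$ is *reviewed* at steps $0,\tau_\ell,2\tau_\ell,\dots$ of a pass. In a review, each packing row $i$ computes its threshold $\theta_{i\ell}$ for class $\ell$, using the current gains $g$ and the quota $Q_\ell$. A variable $j$ of class $\ell$ becomes *free* if
$$g_j>\theta_{i\ell}P_{ij}\quad\text{for every row } i \text{ with } P_{ij}>0 .$$
It stays free until the pass ends. It then moves to class $\ell-1$ and ceases to be free.

**Lemma 3.** *Invariant (I) holds in all $R$ passes.*

*Proof.* Class $J$ only shrinks. Variables enter class $\ell-1$ only through reviews of class $\ell$, of which there are at most $TR$. By Lemma 1, each review frees mass at most $2Q_\ell$ in a given row. By (1), the total is at most $2TRQ_\ell\le Q_\ell^2=W_{\ell-1}$. ∎

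Each step will multiply every $z_r$ by at most $1+\eta$. Old thresholds therefore still bound the gains of the variables that were not freed. At any step, using the latest thresholds, let
$$q_i=\sum_{\ell=1}^J\sqrt{Q_\ell}\;\theta_{i\ell}.$$

**Lemma 4.** *Every variable $j$ of positive class that is not free satisfies $g_j\le(P^\top q)_j$. If $|z|\le N$ at all steps of the pass so far, then $|q|\le\epsilon N/2$.*

*Proof.* Let $j$ have class $\ell$. At the latest review, its gain was at most $\theta_{i\ell}P_{ij}$ for some row $i$. Since then the gain has grown by a factor of at most $(1+\eta)^{\tau_\ell-1}\le\sqrt{Q_\ell}$. This proves the first claim. For the second, Lemma 1 and (1) give
$$|q|\le2h\rho N\sum_{\ell\ge1}Q_\ell^{-1/2}\le4h\rho NB^{-1/4}\le\epsilon N/2 .\qquad∎$$

### 2.5 One Pass: A Solution with Credit, or a Certificate

A pass starts with all weights equal to 1 and no free variables. Step $t=0,\dots,T-1$ is as follows.

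1. Perform the reviews that are due. Let $f^t$ be the indicator vector of the free variables.
2. Run Oracle$(y,z)$. Let $x^t$ equal $3x$ on class 0 and zero elsewhere.
3. Compute estimates $L_i$ of $(Px^t)_i$ and $G_r$ of $(C(x^t+f^t))_r$. Update
$$y_i\leftarrow y_i\big(1+\eta(L_i-1-2\epsilon)\big),\qquad z_r\leftarrow z_r\big(1+\eta(1-2\epsilon-G_r)\big).$$

Free variables contribute to coverage but not to load. Both estimates have error at most $\epsilon$. By Lemma 2, $0\le L_i\le20b$, and clearly $0\le G_r\le3\rho$. Hence every update factor lies in $[1-\epsilon,1+\epsilon]$, and the factor for $z_r$ is at most $1+\eta$.

Each step also defines a *candidate* $(y^*,z)$, using the weights before the update:
$$y^*_i=y_i+p_i+q_i+\sum_{j:\,i(j)=i}\big(u_j+g_jf^t_j\big).$$
Here $u_j=0$ outside class 0.

**Lemma 5.** *Every candidate satisfies $P^\top y^*\ge C^\top z$. If no candidate of the pass is a certificate, then $|y|+|z|\le N$ throughout the pass.*

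*Proof.* Since $P_{i(j),j}=1$, we have
$$(P^\top y^*)_j\ge\big(P^\top(y+p+q)\big)_j+u_j+g_jf_j^t .$$
The right side is at least $g_j$. This follows from Lemma 2 for class 0, from the last term for free variables, and from Lemma 4 for the rest.

Let $\Phi=|y|+|z|$. Initially $\Phi\le N$. Suppose this has held up to step $t$. By Lemmas 2 and 4,
$$|y^*|\le|y|+\pi\cdot x^t+g\cdot f^t+\epsilon N .$$
The candidate is not a certificate, so $|z|\le|y^*|$. By the accuracy of $L_i$ and $G_r$, the step increases $\Phi$ by at most
$$\eta\Big(y^\top Px^t-(1+\epsilon)|y|+(1-\epsilon)|z|-g\cdot(x^t+f^t)\Big)=\eta\Big(|z|-|y|-\pi\cdot x^t-g\cdot f^t-\epsilon\Phi\Big).$$
This is at most $\eta\epsilon(N-\Phi)$, so $\Phi$ stays at most $N$. ∎

**Lemma 6.** *Suppose no candidate of the pass is a certificate. Let $\bar x$ and $\bar f$ be the averages of $x^t$ and $f^t$ over the pass. Then*
$$P\bar x\le(1+8\epsilon)\mathbf 1,\qquad C(\bar x+\bar f)\ge(1-6\epsilon)\mathbf 1 .$$

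*Proof.* The final weight of any row has the form $\prod_t(1+\eta v_t)$ with $|\eta v_t|\le\epsilon$. It is at most $N$ by Lemma 5. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$,
$$\frac1T\sum_t\big(v_t-\epsilon|v_t|\big)\le\frac{\ln N}{\eta T}\le\epsilon .$$

For a packing row, $v_t=L_i-1-2\epsilon$ and $|v_t|\le L_i+2$. So the average of $L_i$ is at most $(1+5\epsilon)/(1-\epsilon)\le1+7\epsilon$.

For a covering row, $v_t=1-2\epsilon-G_r$ and $|v_t|\le1+G_r$. So the average of $G_r$ is at least $(1-4\epsilon)/(1+\epsilon)\ge1-5\epsilon$.

The true values differ from the estimates by at most $\epsilon$. ∎

### 2.6 Summary of the Algorithm

- Put every variable in class $J$.
- Run $R$ passes. After each pass, output a candidate and stop if it is a certificate. Otherwise move each free variable down one class.
- Let $\tilde x$ be the average of the $R$ vectors $\bar x$. Output $\tilde x/(1+8\epsilon)$.

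**Lemma 7.** *If the algorithm does not output a certificate, it outputs a $15\epsilon$-solution.*

*Proof.* By Lemma 6, $P\tilde x\le(1+8\epsilon)\mathbf 1$. A variable is free in at most $J$ passes, because each such pass lowers its class. For every covering row $r$, the sum of $(C\bar f)_r$ over all passes is therefore at most
$$J\sum_jC_{rj}\le J\rho\le\epsilon R .$$
Lemma 6 now gives $C\tilde x\ge(1-7\epsilon)\mathbf 1$. Finally, $(1-7\epsilon)/(1+8\epsilon)\ge1-15\epsilon$. ∎

### 2.7 Number of MapReduce Phases

View a pass as a layered computation with one cell for each variable and each row. A cell stores $O(J)$ numbers. The sampling distributions depend only on the coefficients and the classes. So all samples of a pass can be drawn before it begins, in $O(1)$ phases, by prefix sums and sorting. This fixes the list of cells that each cell reads in each layer.

We bound the sum $\Lambda$ of the logarithms of the fan-ins, as required by Lemma 8 in Appendix A.

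**Oracle and Updates.** Apart from the thresholds of reviews, a step consists of $O(b^2)$ layers. In these, a variable reads at most $h\le B$ rows, and a row reads at most $B^3$ sampled variables. They contribute $O(b^3T)$ to $\Lambda$.

**Reviews.** The thresholds of one review of class $\ell$ form one layer, to which we assign fan-in $W_\ell^3+1$. If the sample would be larger than $N^{\delta/4}$, the exact thresholds are found in $O(1)$ phases by sorting each row by $g_j/P_{ij}$. The class is reviewed at most $1+T/\tau_\ell$ times, and $\tau_\ell=\Omega(\eta^{-1}\log W_\ell)$. It therefore contributes $O(\log W_\ell+\eta T)$. All classes together contribute $O(b\log N+J\eta T)=O(b^3T)$.

Thus $\Lambda=O(\epsilon^{-2}(\rho+b)b^3\log N)$. By Lemma 8, the whole history of a pass is computed in $O(\epsilon^{-2}(\rho+b)b^3)$ phases. Its $T$ candidates can then be tested together in $O(1)$ phases. Multiplying by $R$ and rescaling $\epsilon$, we obtain the following.

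**Theorem 1.** *Fix $\delta\in(0,1)$. Consider a mixed packing–covering program with at most $N$ nonzero entries, at most $h$ entries per variable and width at most $\rho$, where $h,\rho,1/\epsilon\le N^{o(1)}$. With high probability, it can be solved to accuracy $\epsilon$ in*
$$O\big(\epsilon^{-3}\rho(\rho+b)\,b^3\log\log N\big)\ \text{ phases},\qquad b=\Theta\big(\log(h\rho\epsilon^{-1}\log N)\big),$$
*with key complexity $O(N^\delta)$ and sequential complexity $O(N^{1+\delta})$ per phase.*

## A Layered Computations in MapReduce

Following [3], the *key complexity* bounds the data, memory and time of any one key in a phase. The *sequential complexity* bounds the total time and shuffle size of a phase. A number occupies one word, and arithmetic has unit cost. Key complexity $N^\delta$ corresponds to the sublinear-memory regime of [10].

We use the following result of Goodrich, Sitchinava and Zhang [9]. With this memory bound, sorting, prefix sums and batched search on $\mathrm{poly}(N)$ records take $O(1)$ phases with high probability, with linear shuffle size. In particular, a batch of requests for stored records can be answered in $O(1)$ phases, even if many requests name the same record.

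A *layered computation* has $O(N)$ cells and $N^{o(1)}$ layers. Each cell holds a state of $N^{o(1)}$ words. Layer $m$ has a fan-in $f_m\ge2$. Let $s=N^{\delta/4}$.

- If $f_m\le s$, each cell computes its new state from the old states of at most $f_m$ cells, itself included. The list of these cells and the rule are known in advance. The rule takes $f_mN^{o(1)}$ words to describe and as much time to apply.
- If $f_m>s$, we require only that the layer can be executed in $O(1)$ phases.

**Lemma 8.** *Let $\Lambda=\sum_m\log f_m$. The states of all cells after all layers can be computed in $O(\Lambda/\log N+\log\log N)$ phases, with key complexity $O(N^\delta)$ and sequential complexity $O(N^{1+\delta})$.*

*Proof.* At most $\Lambda/\log s$ layers have $f_m>s$. Cut the runs between them into blocks, closing a block when the product of its fan-ins exceeds $s$ or the run ends. There are $O(1+\Lambda/\log s)$ blocks. Each has product at most $s^2$, and hence at most $2\log s$ layers.

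For a cell and an interval of layers within a block, unroll the dependencies into a tree. It has at most $2s^2$ nodes. The tree for an interval is obtained from the tree for its later half by attaching, at each leaf, the appropriate tree for its earlier half. So $O(\log\log N)$ batches of requests build the trees for all cells and all blocks.

Now process the blocks and the large layers in order. For a block, each cell requests the states at the leaves of its tree and evaluates the tree. Since a cell always reads itself, this also yields its own intermediate states. The cost per phase is $s^2N^{o(1)}$ for each cell, and $s^2N^{1+o(1)}$ in total. ∎

## B Programs with One Sparse Side

A variable that occurs in no packing row can be made large enough to satisfy all its covering rows. We remove such variables and rows, and give those rows weight zero in any certificate.

### B.1 Sparse Packing Rows

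Suppose every packing row has at most $k$ entries. Scale so that $\max_iP_{ij}=1$. The vector $x^0=(\epsilon/k)\mathbf 1$ puts load at most $\epsilon$ on each packing row, and satisfies every covering row whose sum is at least $k/\epsilon$. Delete those covering rows. The remaining program has width at most $k/\epsilon$.

A certificate for it extends by zeros to the original program. An $\epsilon$-solution $x$ gives the $2\epsilon$-solution $(x+x^0)/(1+\epsilon)$.

### B.2 Sparse Covering Rows and Width Modulation

Suppose every covering row has at most $k$ entries. As in [3], we add redundant caps to reduce the width, and must then remove their multipliers from the dual.

**Lemma 9.** *Suppose all nonzero entries of $C$ lie in $[1,\kappa]$. Adding the packing rows $x_j\le1$ gives a program of width at most $k\kappa$. A certificate for it yields, in $O(1)$ phases, a certificate for the original program.*

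*Proof.* The width bound is immediate. A certificate for the new program consists of $y,u,z\ge0$ with $g:=C^\top z\le P^\top y+u$ and $|y|+|u|<|z|$. We may assume $u\le g$. Reading $0/0$ as $0$, set
$$z'_r=z_r\min_{j:\,C_{rj}>0}(1-u_j/g_j).$$
Then $C^\top z'\le g-u\le P^\top y$. Since nonzero entries of $C$ are at least 1,
$$|z|-|z'|\le\sum_j\frac{u_j}{g_j}\sum_{r:\,C_{rj}>0}z_r\le|u| .$$
Hence $|y|<|z'|$. ∎

### B.3 Arbitrary Coefficients

Let $K=2k/\epsilon^2$. For each variable $j$ and integer $a$, create a copy of $j$. Its packing column is that of $j$ divided by $1+4\epsilon$. It keeps only the covering entries of $j$ that lie in the window $[K^a,K^{a+2})$. Discard copies with no covering entries.

Every covering entry belongs to two copies. So the new program has $O(hN)$ entries, and at most $2k$ in each covering row. After scaling each copy, Lemma 9 applies with $\kappa=K^2$ and gives width $O(k^3/\epsilon^4)$.

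**Lemma 10.** *An $\epsilon$-solution of the new program yields a $5\epsilon$-solution of the original one. A certificate yields a certificate. Both conversions take $O(1)$ phases.*

*Proof.* For a solution, add the copies of each variable and divide by $1+4\epsilon$.

Let $(y,z)$ be a certificate, and put $\gamma_j=(P^\top y)_j/(1+4\epsilon)$. Say that row $r$ *contributes* $C_{rj}z_r$ to $j$. Every interval $[c,Kc]$ lies inside a window. So the rows with $C_{rj}\in[c,Kc]$ contribute at most $\gamma_j$ in total.

Consider a variable $j$ whose total contribution exceeds $\epsilon\gamma_j$. Let $c$ be the least value such that the rows with $C_{rj}\le c$ contribute more than $\epsilon\gamma_j$. Then
$$Z_j:=\sum_{r:\,C_{rj}>0}z_r\ge\epsilon\gamma_j/c .$$
The rows with $C_{rj}\le Kc$ contribute at most $(1+\epsilon)\gamma_j$. Discard the rows with $C_{rj}>Kc$. Their total weight is at most
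$$\sum_{a\ge1}\frac{\gamma_j}{K^ac}\le\frac{2Z_j}{\epsilon K}=\frac{\epsilon Z_j}{k}.$$

Do this for all such $j$ at once, and let $z'$ be $z$ with the discarded entries set to zero. Since $\sum_jZ_j\le k|z|$, we have $|z'|\ge(1-\epsilon)|z|$. Let $y'=\frac{1+\epsilon}{1+4\epsilon}\,y$. Then $C^\top z'\le P^\top y'$ and $|y'|\le(1-\epsilon)|y|<|z'|$. The values $c$ are found by sorting the columns. ∎

Combining these reductions with Theorem 1 gives the following.

**Theorem 2.** *Fix $\delta\in(0,1)$. Consider a mixed packing–covering program with at most $N$ nonzero entries and at most $h$ entries per variable. Suppose that all covering rows, or all packing rows, have at most $k$ entries, and that $h,k,1/\epsilon\le N^{o(1)}$. With high probability, the program can be solved to accuracy $\epsilon$ in $\mathrm{poly}(k,1/\epsilon,\log h,\log\log N)$ phases, with key complexity $O(N^\delta)$ and sequential complexity $O(N^{1+\delta})$.*

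## C Densest Subgraphs in Hypergraphs and Directed Graphs

### C.1 Linear Program and Duality

Consider a hypergraph whose edges have at most $k$ vertices and total size at most $N$. Edge $e$ has weight $w_e>0$, and vertex $v$ has cost $c_v>0$. The density of a nonempty vertex set $S$ is $w(E(S))/c(S)$, where $E(S)$ is the set of edges contained in $S$. Let $D^*$ be the maximum density.

For a guess $D$, we use the weighted form of the dual program in [3,5]:
$$\sum_{v\in e}x_{ev}\ge1\quad\forall e,\qquad\quad \sum_{e\ni v}\frac{w_e}{Dc_v}\,x_{ev}\le1\quad\forall v .$$
By Lemma 9, it reduces to Theorem 1 with $h=3$ and $\rho=k$.

An $\epsilon$-solution implies $(1-\epsilon)w(E(S))\le D\,c(S)$ for every $S$. Hence, whenever $D<(1-\epsilon)D^*$, the algorithm returns a certificate.

Let $D_0=\max_ew_e/c(e)$, so that $D_0\le D^*\le ND_0$. We try in parallel all powers of $1+\epsilon$ in $[D_0/2,ND_0]$. One of them lies in $[(1-2\epsilon)D^*,(1-\epsilon)D^*)$.

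### C.2 Rounding Step: Recovering the Dense Set

Let $(y,z)$ be a certificate for $D$, and put $t_v=y_v/c_v$. Then $Dz_e\le w_et_v$ for every $v\in e$. Therefore
$$\sum_ew_e\min_{v\in e}t_v\ \ge\ D|z|\ >\ D|y|\ =\ D\sum_vc_vt_v .$$
Let $S_\theta=\{v:t_v\ge\theta\}$. The two ends of this inequality are $\int_0^\infty w(E(S_\theta))\,d\theta$ and $D\int_0^\infty c(S_\theta)\,d\theta$. So some $S_\theta$ has density above $D$. Sorting and prefix sums find the best such set in $O(1)$ phases. We output the best set over all guesses and rescale $\epsilon$.

**Theorem 3.** *Fix $\delta\in(0,1)$, and let $k,1/\epsilon\le N^{o(1)}$. In a hypergraph of rank $k$ and size at most $N$, with positive edge weights and vertex costs, a set of density at least $(1-\epsilon)D^*$ can be found with high probability in $O(\epsilon^{-3}k(k+b)b^3\log\log N)$ phases, where $b=\Theta(\log(k\epsilon^{-1}\log N))$. The key complexity is $O(N^\delta)$ and the sequential complexity is $O(N^{1+\delta})$.*

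### C.3 Parametric Search for Directed Graphs

In a simple directed graph, let $e(X,Y)$ count the edges from $X$ to $Y$. The goal is to maximize the density $e(X,Y)/\sqrt{|X||Y|}$. Call the optimum $OPT$.

We use a parametrization equivalent to Charikar's [5]. Form the bipartite graph with a left and a right copy of every vertex. Give the left copies cost $\alpha$ and the right copies cost $\beta$. By the AM–GM inequality,
$$e(X,Y)\ge\gamma\,(\alpha|X|+\beta|Y|)\quad\Longrightarrow\quad\frac{e(X,Y)}{\sqrt{|X||Y|}}\ge2\gamma\sqrt{\alpha\beta}. \tag{2}$$

For an optimal pair with $e^*$ edges, let $\alpha^*=e^*/(2|X^*|)$ and $\beta^*=e^*/(2|Y^*|)$. Both lie in $[1/2,n/2]$, and $2\sqrt{\alpha^*\beta^*}=OPT$. We try in parallel all pairs of powers of $1+\epsilon$ in $[1/4,n]$. The pair obtained by rounding $\alpha^*$ and $\beta^*$ down satisfies
$$2\sqrt{\alpha\beta}\ge OPT/(1+\epsilon),\qquad e(X^*,Y^*)\ge\alpha|X^*|+\beta|Y^*| . \tag{3}$$

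Theorem 3 could be applied at this point. To save space, we first reduce the graph to $\tilde O(n)$ edges. Such a reduction is due to Mitrović and Pan [16], and we include a short argument.

Assume $\alpha\le\beta$; the other case is symmetric. Delete the right vertices of degree below $\beta$. Removing them from $Y^*$ preserves (3). Let $Y'$ be the set of remaining right vertices, and let $m'\ge\beta|Y'|$ be the number of remaining edges. If $m'>4\alpha n$, then $(V,Y')$ has density at least $\sqrt{m'\beta/n}\ge2\sqrt{\alpha\beta}$, and we return it.

Otherwise, keep each edge independently with probability $\sigma=\min\{1,c_1\log n/(\epsilon^2\alpha)\}$, for a large constant $c_1$. With high probability, $O(\epsilon^{-2}n\log n)$ edges survive. For a fixed pair $(X,Y)$, consider the sampled edge count divided by $\sigma$. By the Chernoff bound, it differs from $e(X,Y)$ by more than
$$\epsilon\max\{e(X,Y),\ \alpha|X|+\beta|Y|\}$$
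with probability at most $n^{-5(|X|+|Y|)}$. A union bound covers all pairs.

So Theorem 3, applied to the sample, returns a pair satisfying the hypothesis of (2) with $\gamma=1-O(\epsilon)$. We output the densest pair over all guesses and rescale $\epsilon$ and $\delta$.

**Theorem 4.** *Fix $\delta\in(0,1)$, and let $1/\epsilon\le n^{o(1)}$. In a simple unweighted directed graph with $n$ vertices and $m$ edges, a pair of density at least $(1-\epsilon)OPT$ can be found with high probability in $O(\epsilon^{-3}\log^4(\epsilon^{-1}\log n)\log\log n)$ phases. The key complexity is $O(n^\delta)$ and the sequential complexity is $\tilde O(m/\epsilon^2)+O(n^{1+\delta})$.*

## D Load Balancing, Routing and Allocation

Let $\mu^*=\min\{\mu:\ Px\le\mu\mathbf 1,\ Cx\ge\mathbf 1,\ x\ge0\}$, and assume $0<\mu^*<\infty$.

**Theorem 5.** *Under the assumptions of Theorem 2, and within the same bounds, one can find $x\ge0$ with $Cx\ge\mathbf 1$ and $Px\le(1+\epsilon)\mu^*\mathbf 1$.*

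*Proof.* Let $\mu_0=\max_r\min_{j:C_{rj}>0}(\max_iP_{ij})/C_{rj}$. In a feasible solution, every covering row has a term of size at least $1/N$, so $\mu^*\ge\mu_0/N$. Covering each row separately by its best variable gives $\mu^*\le N\mu_0$.

Apply Theorem 2 to $(P/\mu,C)$ in parallel, for all powers $\mu$ of $1+\epsilon$ in $[\mu_0/N,2N\mu_0]$. No certificate exists when $\mu\ge\mu^*$. So the least $\mu$ that returns a solution is at most $(1+\epsilon)\mu^*$. Divide that solution by $1-\epsilon$ and rescale $\epsilon$. ∎

This gives $(1+\epsilon)$ approximations for the following fractional problems.

- **Unrelated machines.** Each job can run on at most $k$ machines, with arbitrary processing times, and the makespan is minimized. Jobs are the covering rows, and $h=2$. A machine may be eligible for any number of jobs.

- **Routing on given paths.** Each commodity has at most $k$ candidate paths, each with at most $h-1$ edges. Demands and capacities are arbitrary, and the maximum congestion is minimized. For constant $k$ and $\epsilon$, paths of polylogarithmic length still give $\mathrm{poly}(\log\log N)$ phases.

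- **Max-min allocation.** Each divisible item is valued by at most $k$ agents, and the least total value received by an agent is maximized. Items are the packing rows, agents are the covering rows, and $h=2$. The optimum is $1/\mu^*$.
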